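# Sharp geometry-independent bounds for a stochastic PDE model of volume transmission with spherical varicosities

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stochastic PDE model of volume transmission consists of the diffusion equation outside a set of nerve varicosities that switch randomly between releasing and absorbing neurotransmitter. Its mean is known asymptotically for a fixed number of small varicosities, and exactly for one varicosity at the center of a sphere. We prove that this spherical shell is extremal. We assume that the varicosities are balls of radius $\varepsilon$ at the centers of disjoint obstacle-free balls of radius $R$. We also assume that each neuron, given the history of all neurons, switches with the same two rates $\alpha,\beta$. Starting from zero, every joint moment of the concentration, at any points and any one time, is then at most the corresponding moment in the shell. No parameter needs to be small, and the number of varicosities and the smooth geometry outside the balls are arbitrary. Under the same assumptions, the large-time mean lies everywhere between two explicit constants. Their relative difference is of order $e^{-2(R-\varepsilon)\sqrt{\alpha+\beta}}$ when the exponent is large, and this exponent is optimal. Outside the balls we obtain explicit variance and tail bounds that do not depend on the geometry.

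## 1. Introduction

Neurons that release serotonin or dopamine often act on a whole brain region rather than on a single partner. The transmitter leaves swellings of the axon, called varicosities, spreads by diffusion, and is recovered by varicosities that are not firing. This mode of signaling is called volume transmission. If it is to deliver the same message throughout a region, the concentration must be insensitive to the placement of the varicosities and to the shape of the tissue.

Lawley, Best, and Reed [8] modeled this process by the diffusion equation on an interval with randomly switching boundary conditions, and found that the mean concentration can be exactly constant in space. Lawley [7] proved that, in higher dimensions, the mean is constant to leading order for small spherical varicosities. Lawley and Shankar [10] computed the next term by formal matched asymptotics and allowed other shapes. They also solved one geometry exactly, the concentric spherical shell, and used it to test their expansion.

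These expansions fix the domain and the number of varicosities and let the radius tend to zero. Real tissue contains millions of varicosities per cubic millimeter and is full of obstacles, so one would like estimates that are uniform in both. The mean also does not say whether the random concentration stays near it. Both the effect of obstacles and the variance in three dimensions are left open in [10].

In this paper we show that, for identical spherical varicosities, the shell of [10] controls the general problem. It maximizes all moments of the concentration simultaneously and pointwise. It also gives the mean in every admissible geometry, up to an error that is exponentially small when diffusion between varicosities is slow compared with switching. Thus spatial uniformity of the mean does not require small varicosities.

Several of our tools come from earlier work. Parabolic equations with switching boundary conditions were studied in [9]. Their moment equations were derived by spatial discretization in [3] and in general in [6]. The representation of the concentration by boundary local time follows [7]; see [4] for recent Feynman–Kac formulas with switching Robin conditions. The gated sphere goes back to Szabo, Shoup, Northrup, and McCammon [15], and averaging over gates along a fixed trajectory is used on lattices in [1].

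Our bounds resemble Dirichlet–Neumann bracketing, but that method controls energies rather than pointwise moments. The usual comparison principle does not apply either, since the shell solution is a supersolution only while its value on the outer sphere is increasing. The main new ingredient is Proposition 7, which says that the time derivative of this value has nonnegative expectation against every monomial in the concentration. We prove it by a maximum principle for a new family of moments.

Section 1.1 states the results, and section 2 sets up the probabilistic representation. Sections 3, 4, and 5 treat the moments, the mean, and the fluctuations. Section 6 gives examples concerning sharpness and the role of the spherical shape. We end with a discussion.

### 1.1. Main results

We use dimensionless variables. Fix $0<\varepsilon<R$. Let $U\subset\mathbb R^3$ be a bounded connected open set with smooth boundary. The boundary may have many components, which represent obstacles. Let $x_1,\dots,x_N$ be points such that

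$$\text{the open balls } B(x_n,R) \text{ are disjoint and contained in } U.$$

The varicosities are $V_n=B(x_n,\varepsilon)$. The extracellular space, in which we include the outer boundary, is $E=\overline U\setminus\bigcup_n\overline{V_n}$. The diffusivity $D(x)$ is smooth and positive on $\overline U$ and equals $1$ on each $B(x_n,R)$. These assumptions hold throughout, except in section 6.2. Set

$$r(x)=\min\{R,|x-x_1|,\dots,|x-x_N|\},\qquad O=\{x\in E:r(x)=R\}.$$

The firing state $J(t)\in\{0,1\}^N$ is right-continuous with left limits, and $\mathcal F_t$ denotes its history. With $\nu$ the normal pointing out of $E$, the concentration solves

$$
\begin{aligned}
&\partial_tc=\nabla\cdot(D\nabla c)\ \text{ in }E,\qquad \partial_\nu c=0\ \text{ on }\partial U,\qquad c(\cdot,0)=0,\\
&c=0\ \text{ on }\partial V_n\ \text{ if }J_n(t)=0,\qquad \partial_\nu c=1\ \text{ on }\partial V_n\ \text{ if }J_n(t)=1.
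\end{aligned}\tag{1}
$$

A neuron starts firing at rate $\beta>0$ and stops at rate $\alpha>0$. Put $\gamma=\alpha+\beta$, $\pi_1=\beta/\gamma$, and $\pi_0=\alpha/\gamma$. Precisely, we assume that for all $n$ and $s,t\ge0$,

$$\mathbb P(J_n(0)=1)=\pi_1,\qquad \mathbb P(J_n(t+s)=1\mid\mathcal F_t)=\pi_1+(J_n(t)-\pi_1)e^{-\gamma s}.\tag{F}$$

This includes independent firing, synchronous firing, and independent synchronous groups. The upper bounds use only the weaker condition

$$\mathbb P(J_n(t)=1)\le\pi_1,\qquad \mathbb P(J_n(t+s)=1\mid\mathcal F_t)\le g(s):=\pi_1+\pi_0e^{-\gamma s}.\tag{F+}$$

The *shell* is the case $N=1$, $U=B(x_1,R)$, with (F). Its solution is radial, and we denote it by $\hat c(r,t)$.

**Theorem 1 (the shell is extremal).** *Assume (F+). For all $t\ge0$, $k\ge1$, and $y_1,\dots,y_k\in E$,*

$$\mathbb E\prod_{i=1}^kc(y_i,t)\le\mathbb E\prod_{i=1}^k\hat c(r(y_i),t).$$

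To state the bounds on the mean, let $b=R\sqrt\gamma$ and $d=(R-\varepsilon)\sqrt\gamma$, and define

$$\Phi=\frac1\varepsilon+\sqrt\gamma\,\frac{b\sinh d-\cosh d}{b\cosh d-\sinh d},\qquad \eta=\frac{\gamma R}{(b\cosh d-\sinh d)\sinh d},\tag{2}$$

$$\theta_+=\frac{\pi_1}{\pi_0\Phi},\qquad\theta_-=\frac{\pi_1}{\pi_0\Phi+\eta}.$$

The constant $\theta_+$ is the large-time mean in the shell found in [10].

**Theorem 2 (uniformity of the mean).** *Assume (F). For every $x\in E$,*

$$\theta_-\le\liminf_{t\to\infty}\mathbb E\,c(x,t)\le\sup_{t\ge0}\mathbb E\,c(x,t)\le\theta_+.$$

*The last inequality is strict unless $E$ is the shell. If $d\ge2$, then*

$$\theta_+/\theta_-\le1+10\,\pi_0^{-1}e^{-2d}.$$

Finally, let

$$\kappa=\frac{3\varepsilon^2}{\alpha(R^3-\varepsilon^3)}.$$

This is the amount released in an average firing episode, divided by the volume of the shell.

**Theorem 3 (fluctuations).** *Assume (F+) and let $x\in O$. For all $t\ge0$ and $z>1$,*

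$$\mathbb E\exp\Big(\frac{z-1}{z\kappa}\,c(x,t)\Big)\le\exp\Big(\frac{\theta_+}{\kappa}z\log z\Big),\tag{3}$$

$$\mathbb P\big(c(x,t)\ge z^3\theta_+\big)\le\exp\Big(-\frac{\theta_+}\kappa z(z-1)^2\Big).\tag{4}$$

*If (F) holds, then also*

$$\limsup_{t\to\infty}\operatorname{Var}c(x,t)\le3\kappa\theta_++\theta_+^2-\theta_-^2.\tag{5}$$

None of these bounds depends on $N$, $U$, $D$, the positions $x_n$, or the firing correlations. For fixed $R,\alpha,\beta$ and $\varepsilon\to0$, we have $\theta_\pm=\varepsilon\beta/\alpha+\mathcal O(\varepsilon^2)$, and the right side of (5) is $\mathcal O(\varepsilon^3)$. Under (F), the random concentration at a point of $O$ is therefore close to $\varepsilon\beta/\alpha$ at large times. The relative root mean square error is $\mathcal O(\varepsilon^{1/2})$, with the same constant in every admissible geometry.

## 2. Problem setup

Condition (F) holds for every stationary reversible Markov chain whose coordinates each have the law of the two-state chain. Indeed, the function $j\mapsto j_n-\pi_1$ then has autocovariance $\pi_0\pi_1e^{-\gamma t}$. By the spectral theorem it is an eigenfunction of the generator with eigenvalue $-\gamma$.

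For each path of $J$, problem (1) is solved successively between the jump times. Let $X$ be the diffusion in $\overline E$ with generator $\nabla\cdot(D\nabla)$ and normal reflection, independent of $J$. We write $\mathbf E_x$ for expectation over $X$ alone and $\mathbb E$ for expectation over $J$. Let $L$ be the local time of $X$ on $\partial V=\bigcup_n\partial V_n$, normalized so that

$$f(X_s)-\int_0^s\nabla\cdot(D\nabla f)(X_u)\,du+\int_0^s\partial_\nu f(X_u)\,dL_u\tag{6}$$

is a martingale for $f\in C^{1,1}(\overline E)$ with $\partial_\nu f=0$ on $\partial U$.

For $s\le t$, let $I_t(s)$ be the indicator of the event

$$\{J_n(t-u)=1\text{ for all }n\text{ and all }u\le s\text{ with }X_u\in\partial V_n\}.$$

The solution that equals a bounded function $f$ at time $t-h$ takes at $(x,t)$ the value

$$\mathbf E_x\Big[f(X_h)I_t(h)+\int_0^hI_t(s)\,dL_s\Big].\tag{7}$$

For constant $J$ this is the classical Feynman–Kac formula. The general case follows from the Markov property, since $X$ almost surely avoids $\partial V$ at each of the finitely many jump times.

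The times that $X$ spends on $\partial V$ form a closed Lebesgue null set. To average (7) over $J$, we therefore need the probability of firing throughout such a set. A *gap* of a compact set $Z\subset\mathbb R$ is a bounded component of its complement. For nonempty $Z$, define

$$w(Z)=\pi_1\prod_{\text{gaps }G\text{ of }Z}g(|G|).$$

**Lemma 4.** *Let $Z_1,\dots,Z_N\subset[0,\infty)$ be compact null sets with nonempty union $Z$. Let $P$ be the probability that $J_n=1$ on $Z_n$ for every $n$.*

*(a) Under (F+), $P\le w(Z)$. Equality holds for synchronous firing satisfying (F).*

*(b) Assume (F), and let the $Z_n$ be disjoint. Then $P$ is at least the product obtained from $w(Z)$ by replacing $g(|G|)$ with $\pi_1(1-e^{-\gamma|G|})$ whenever the endpoints of $G$ lie in different sets $Z_n$.*

*Proof.* For finite sets, condition successively at the points of $Z$ in increasing order.

In general, choose increasing finite sets $Z_n^m$ whose union over $m$ is dense in $Z_n$. Require $Z^m=\bigcup_nZ_n^m$ to contain $\min Z$, $\max Z$, and the endpoints of the $m$ longest gaps of $Z$. Since $Z$ is null, the remaining gaps of $Z^m$ have total length tending to zero. In case (b), each of them eventually has both endpoints in one $Z_n$. Since $\log g$ is Lipschitz and vanishes at zero, the finite products converge to the stated ones.

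The event for $Z$ is contained in the event for $Z^m$, which proves the inequality in (a). Under (F), each $J_n$ is a two-state Markov chain and almost surely has no jump in $Z$. The probabilities for $Z^m$ then decrease to $P$, which proves the other claims. ∎

## 3. Comparison of neurotransmitter moments

In sections 3.1 and 3.2, $J$ is a single stationary two-state chain.

### 3.1. A maximum principle for a chain of compartments

Consider the system

$$\dot u_i=\sum_{j}q_{ij}(u_j-u_i)+1_{i=1}\big(K_1J-K_0(1-J)u_1\big),\qquad u_i(0)=0,\qquad1\le i\le M.\tag{8}$$

Here $K_0,K_1>0$, and $q_{ij}$ is positive if $|i-j|=1$ and zero otherwise. The solution is nonnegative, and it increases when the initial data or the path of $J$ is increased.

For a multiset $A$ of sites, write $u_A=\prod_{i\in A}u_i$, with $u_\emptyset=1$. We write $A\pm i$ for the addition or removal of one copy of $i$. Call a pair of multisets $(A,B)$ *ordered* if every element of $A$ is at least every element of $B$. For $\sigma\in\{0,1\}$, with $J^0=1$, define

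$$S^\sigma(A,B)=\mathbb E\Big[J(t)^\sigma\,u_B(t)\,\frac{d}{dt}u_A(t)\Big].$$

**Lemma 5.** *For every ordered pair, $S^\sigma(A,B)\ge0$ for both values of $\sigma$ and all $t\ge0$.*

*Proof.* We use induction on $k=|A|+|B|$. The ordered pairs are of four types, and only the first two occur when $k\le1$.

*Type 1: $A=\emptyset$.* Then $S^\sigma=0$.

*Type 2: $B=\emptyset$.* Dynkin's formula gives

$$S^\sigma(A,\emptyset)=\frac d{dt}\mathbb E[J^\sigma u_A]+\sigma\gamma\,\mathbb E[(J-\pi_1)u_A].$$

By stationarity, $\mathbb E[J^\sigma u_A]$ can be computed at time $0$ from the solution started at zero at time $-t$. That solution increases with $t$, so the first term is nonnegative.

The time reversal of $J$ is again a two-state chain. Copies started from $1$ and from $0$ stay ordered if they are joined when they first meet. Since $u_A$ is increasing in the past of $J$, it follows that $\mathbb E[u_A\mid J(t)=1]\ge\mathbb E[u_A\mid J(t)=0]$. So the second term is nonnegative too.

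*Type 3: $A,B\ne\emptyset$ and $\min A=\max B=i$.* The product rule gives

$$S^\sigma(A,B)=\tfrac12S^\sigma(A-i,B+i)+\tfrac12S^\sigma(A+i,B-i).\tag{9}$$

Both pairs on the right are ordered and have size $k$.

*Type 4: $A,B\ne\emptyset$ and $\min A>\max B$.* Then $1\notin A$, so

$$\frac d{dt}u_A=\sum_{i\in A}\sum_jq_{ij}(u_{A-i+j}-u_A),$$

where sums over multisets count multiplicity. Thus $u_B\frac d{dt}u_A$ is a polynomial in $u$ that does not involve $J$. Let $m$ be the multiplicity of site $1$ in $B$. Dynkin's formula now gives

$$
\begin{aligned}
\tfrac d{dt}S^0&=\mathcal QS^0+mK_0(S^1-S^0)+mK_1S^1(A,B-1),\\
\tfrac d{dt}S^1&=\mathcal QS^1+\beta S^0-\gamma S^1+mK_1S^1(A,B-1).
\end{aligned}\tag{10}
$$

Omitted arguments are $(A,B)$, terms containing $m$ are absent if $m=0$, and

$$
\begin{aligned}
\mathcal QS(A,B)={}&\sum_{i\in A}\sum_jq_{ij}\big[S(A-i+j,B)-S(A,B)\big]\\
&+\sum_{i\in B}\sum_jq_{ij}\big[S(A,B-i+j)-S(A,B)\big].
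\end{aligned}
$$

Since $\min A>\max B$ and only nearest neighbors interact, every pair that occurs in (10) with a nonzero coefficient is ordered. The off-diagonal coefficients are nonnegative, and $S^1(A,B-1)\ge0$ by induction. Also, $S^\sigma(A,B)=0$ at $t=0$ because $B\ne\emptyset$.

Let $\delta(t)$ be the largest negative part of $S^\sigma(A,B)$, over both values of $\sigma$ and the finitely many ordered pairs of size $k$. By (10) and variation of constants, there is a constant $C$ such that

$$S^\sigma(A,B)\ge-C\int_0^t\delta(s)\,ds\qquad\text{for all pairs of type 4}.$$

Suppose $\delta(t)>0$. The value $-\delta(t)$ is not attained at a pair of type 1 or 2. If it is attained at a pair of type 3, then by (9) it is also attained at $(A-i,B+i)$. Repeating this step, which shrinks $A$, we must reach a pair of type 4. Hence $\delta(t)\le C\int_0^t\delta(s)\,ds$ for all $t$, and Gronwall's inequality gives $\delta=0$. ∎

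**Corollary 6.** *The sequence $W_i=\mathbb E[J^\sigma u_Bu_i]$ is nonincreasing for $\max B\le i\le M$, where $\max\emptyset=1$.*

*Proof.* For $i>\max B$, Lemma 5 with $A=\{i\}$ says that $\sum_jq_{ij}(W_j-W_i)\ge0$. At $i=M$ this gives $W_{M-1}\ge W_M$. Continue by downward induction on $i$. ∎

### 3.2. Passage to the shell

By (7), $\hat c$ has a deterministic bound on bounded time intervals. Near $r=R$ it solves the heat equation with a fixed Neumann condition and zero initial data. Local parabolic regularity therefore gives deterministic bounds on all its derivatives there.

**Proposition 7.** *For $t>0$, $k\ge0$, $r_1,\dots,r_k\in[\varepsilon,R]$, and $\sigma\in\{0,1\}$,*

$$\mathbb E\Big[J(t)^\sigma\,\partial_t\hat c(R,t)\prod_{i=1}^k\hat c(r_i,t)\Big]\ge0.$$

*Proof.* Let $h=(R-\varepsilon)/M$, $p_i=\varepsilon+ih$, and $m_i=(p_i^3-p_{i-1}^3)/3$. In (8), take

$$q_{i,i+1}=\frac{p_i^2}{hm_i},\qquad q_{i,i-1}=\frac{p_{i-1}^2}{hm_i},\qquad K_1=\frac{\varepsilon^2}{m_1},\qquad K_0=\frac{\varepsilon^2}{hm_1}.$$

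Regard $u$ as the step function equal to $u_i$ on $(p_{i-1},p_i)$.

While $J$ is constant, this is the standard finite volume scheme [5] for the radial heat equation, with a Dirichlet or Neumann condition at $\varepsilon$. Its homogeneous part is a contraction semigroup in $L^2(r^2dr)$ and converges strongly to the corresponding heat semigroup as $M\to\infty$.

When $J=1$, the source is removed by subtracting the particular solution $\alpha\kappa t+\phi_i$, where

$$\phi_M=0,\qquad \frac{\phi_i-\phi_{i+1}}h=\frac{\alpha\kappa(R^3-p_i^3)}{3p_i^2}.$$

This converges uniformly to the continuous particular solution $\alpha\kappa t+\phi(r)$, where

$$\phi(r)=\alpha\kappa\int_r^R\frac{R^3-s^3}{3s^2}\,ds.\tag{11}$$

Composing over the finitely many intervals on which $J$ is constant, we obtain $u(t)\to\hat c(\cdot,t)$ in $L^2$ for every path. Moreover $0\le u_i(t)\le\alpha\kappa t+\phi_i$, which is a deterministic bound uniform in $M$.

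The moments in Corollary 6 therefore converge in $L^2([\varepsilon,R]^{k+1})$ to

$$W(r;r_1,\dots,r_k)=\mathbb E\Big[J(t)^\sigma\hat c(r,t)\prod_i\hat c(r_i,t)\Big].$$

This function is continuous, because $t$ is almost surely not a jump time. Passing to an almost everywhere convergent subsequence shows that $W$ is nonincreasing in $r$ for $r\ge\max_ir_i$.

Suppose that all $r_i<R$. Since $\partial_rW=0$ at $r=R$, monotonicity forces $\partial_r^2W\ge0$ there. This is the claim, because $\partial_t\hat c(R,t)=\partial_r^2\hat c(R,t)$. Continuity in the $r_i$ gives the remaining cases. ∎

### 3.3. Proof of Theorem 1

Use (7) with independent diffusions $X^1,\dots,X^k$ started at $y_1,\dots,y_k$. Then

$$\mathbb E\prod_ic(y_i,t)=\mathbf E\int_{[0,t]^k}\mathbb E\Big[\prod_iI_t^i(s_i)\Big]\,dL^1_{s_1}\cdots dL^k_{s_k}.$$

The inner expectation has the form considered in Lemma 4(a). It is therefore enough to treat synchronous firing satisfying (F). We drive $c$ and $\hat c$ by the same two-state chain $J$.

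Put $\tilde c(x,s)=\hat c(r(x),s)$. This function is spatially constant on $O$, and it is $C^1$ across the spheres $|x-x_n|=R$ because $\partial_r\hat c(R,s)=0$. Hence it solves (1) with the additional bounded source $\partial_t\hat c(R,s)1_O(x)$.

For $0\le s\le t$, let $c^s(y)$ be the value at $(y,t)$ of the solution of (1) restarted from $\tilde c(\cdot,s)$ at time $s$. Then $c^0=c(\cdot,t)$ and $c^t=\tilde c(\cdot,t)$. By Duhamel's formula, $c^s(y)$ is Lipschitz in $s$ with a deterministic constant, and

$$\frac d{ds}c^s(y)=\partial_t\hat c(R,s)\,\mathbf E_y\big[1_O(X_{t-s})I_t(t-s)\big].$$

Differentiate $\mathbb E\prod_ic^s(y_i)$ and represent each undifferentiated factor by (7). The result is an integral, against a finite positive measure that does not depend on $J$, of terms

$$\mathbb E\Big[\partial_t\hat c(R,s)\prod_{l}\hat c(r_l,s)\,1_{\{J=1\text{ on }Z\}}\Big].\tag{12}$$

Here the product has at most $k-1$ factors, and $Z\subset[s,t]$ is a compact null set.

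If $Z$ is empty, (12) is nonnegative by Proposition 7. Otherwise let $v=\min Z-s$. The Markov property and Lemma 4(a) give

$$\mathbb P(J=1\text{ on }Z\mid\mathcal F_s)=\frac{w(Z)}{\pi_1}\big[\pi_1(1-e^{-\gamma v})+e^{-\gamma v}J(s)\big].$$

This is a nonnegative combination of $1$ and $J(s)$, so (12) is again nonnegative by Proposition 7. Thus $\mathbb E\prod_ic^s(y_i)$ is nondecreasing in $s$. Comparing $s=0$ with $s=t$ completes the proof. ∎

## 4. Analysis of mean neurotransmitter

### 4.1. Removing the time spent outside the balls

Let $f\in C^2[\varepsilon,R]$ with $f'(R)=0$. Applying (6) to $f\circ r$ shows that

$$f(r(X_s))-\int_0^s1_{\{r(X_u)<R\}}\Big(f''+\frac2rf'\Big)(r(X_u))\,du-f'(\varepsilon)L_s$$

is a martingale. Change time by the inverse of $\int_0^s1_{\{r(X_u)<R\}}du$, which tends to infinity by recurrence. The pair $(r(X),L)$ becomes a continuous process $(\rho,\hat L)$.

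By uniqueness for the martingale problem with reflection [14], $\rho$ is the diffusion with generator $\partial_r^2+\frac2r\partial_r$ reflected at $\varepsilon$ and $R$, and $\hat L$ is its local time at $\varepsilon$. In other words, $\rho$ is the radial diffusion in the shell, whatever the geometry of $E$.

The excursions of $\rho$ from $\varepsilon$, indexed by $\hat L$, form a Poisson point process [2, Chapter IV]. Let $\mathbf n$ be its intensity measure and let $\zeta$ denote the duration of an excursion. Call an excursion *long* if it reaches $R$.

For $\mu>0$, let $a_\mu$ solve

$$a''+\frac2ra'=\mu a,\qquad a'(\varepsilon)=-1,\qquad a'(R)=0.\tag{13}$$

This function is positive and decreasing. Put $\Psi(\mu)=1/a_\mu(\varepsilon)$. The process $e^{\Psi(\mu)\hat L_s-\mu s}a_\mu(\rho_s)$ is a local martingale, and it is bounded until $\hat L$ reaches any given level. Starting from $\varepsilon$, optional stopping and the exponential formula for Poisson processes give

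$$\mathbf n(1-e^{-\mu\zeta})=\Psi(\mu).\tag{14}$$

The function $a_\gamma$ is proportional to $r^{-1}[b\cosh(\sqrt\gamma(R-r))-\sinh(\sqrt\gamma(R-r))]$, so $\Psi(\gamma)=\Phi$.

Repeat this argument with the solution $r^{-1}\sinh(\sqrt\gamma(R-r))$, stopping also on hitting $R$. It gives

$$\mathbf n\big(1-e^{-\gamma\zeta}1_{\text{not long}}\big)=\frac1\varepsilon+\sqrt\gamma\coth d=\Phi+\eta.$$

Subtracting (14) at $\mu=\gamma$, we obtain

$$\mathbf n\big(e^{-\gamma\zeta}1_{\text{long}}\big)=\eta.\tag{15}$$

### 4.2. Proof of Theorem 2

The gaps between visits of $X$ to $\partial V$ correspond to the excursions of $\rho$. An excursion that is not long corresponds to a gap of length $\zeta$ with the same varicosity at both ends. A long excursion corresponds to a gap of length at least $\zeta$.

Give each excursion the two weights

$$g_+=g(\zeta),\qquad g_-=g(\zeta)-e^{-\gamma\zeta}1_{\text{long}}.$$

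Let $\Pi_\pm(\ell)$ be the product of the weights $g_\pm$ up to local time $\ell$. The function $g$ is decreasing and at least $\pi_1$, while $g(s)-e^{-\gamma s}=\pi_1(1-e^{-\gamma s})$ is increasing and at most $\pi_1$. Lemma 4 therefore gives

$$\pi_1\Pi_-(L_s)\le\mathbb E\,I_t(s)\le\pi_1\Pi_+(L_s)\qquad\text{for }dL\text{-almost every }s\le t.$$

Inserting this in (7), we find

$$\pi_1\mathbf E_x\int_0^{L_t}\Pi_-(\ell)\,d\ell\le\mathbb E\,c(x,t)\le\pi_1\mathbf E_x\int_0^{L_t}\Pi_+(\ell)\,d\ell.\tag{16}$$

By the exponential formula, (14), and (15),

$$\mathbf E_x\Pi_+(\ell)=e^{-\pi_0\Phi\ell},\qquad\mathbf E_x\Pi_-(\ell)=e^{-(\pi_0\Phi+\eta)\ell}.$$

Since $L_t\uparrow\infty$, the outer terms of (16) increase to $\theta_-$ and $\theta_+$. This proves the bounds. In the shell the upper inequality in (16) is an equality, so $\mathbb E\,\hat c(r,t)\uparrow\theta_+$.

Suppose that $E$ is not the shell. Then $O$ has nonempty interior, since a connected open subset of $\bigcup_n\overline{B(x_n,R)}$ lies in a single open ball. By recurrence, some gap is almost surely strictly longer than the corresponding $\zeta$. Let $Z_s=\{u\le s:X_u\in\partial V\}$. Since $g$ is strictly decreasing and $\Pi_+>0$,

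$$\sup_t\mathbb E\,c(x,t)\le\mathbf E_x\int_0^\infty w(Z_s)\,dL_s<\pi_1\mathbf E_x\int_0^\infty\Pi_+(\ell)\,d\ell=\theta_+.$$

Finally, let $d\ge2$. Then $b>2$, so (2) gives $\eta\le2\sqrt\gamma/\sinh^2d$. Also $\Phi+\eta\ge\sqrt\gamma$. Hence

$$\pi_0\Big(\frac{\theta_+}{\theta_-}-1\Big)=\frac\eta\Phi\le\frac2{\sinh^2d-2}\le10e^{-2d}.\qquad∎$$

## 5. Analysis of neurotransmitter fluctuations

We now prove Theorem 3. By Theorem 1, it suffices to estimate $\hat c(R,t)$.

Let $J$ be the stationary two-state chain. Let $\rho$ be an independent radial diffusion in the shell, started at $R$, and set

$$\tau=\inf\{s:\rho_s=\varepsilon,\ J(s)=0\}.$$

By (7) and the reversibility of $J$, the variable $\hat c(R,t)$ has the same law as $Y_t=\mathbf E_R\hat L_{t\wedge\tau}$. These variables increase to a limit $Y$, and $\mathbb EY=\theta_+$ by section 4.2.

### 5.1. An exponential supermartingale

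Fix $z>1$, and set

$$\lambda=\frac{z-1}{z\kappa},\qquad\mu=\frac{\lambda\kappa(\alpha+\beta z)}{\log z},\qquad a=a_\mu.$$

Integrating (13) shows that the average of $a$ over the volume of the shell is $\bar a=\alpha\kappa/\mu$. Define

$$H_s=\mathbf E_R[a(\rho_s);\tau>s],\qquad P_s=\mathbf P_R(\tau>s).$$

The diffusion started at $R$ stochastically dominates the stationary one, and $a$ is decreasing. Therefore

$$0\le H_s\le\bar a,\qquad H_s\le a(\varepsilon)P_s.\tag{17}$$

The processes $Y_s$, $H_s$, and $P_s$ depend only on $J$ up to time $s$. They are continuous, since $\mathbf P_R(\rho_s=\varepsilon)=0$ for each $s$. Moreover, $Y_s$ increases only while $J=1$, and $P_s$ decreases only while $J=0$. Itô's formula for $a(\rho_{s\wedge\tau})$ gives

$$dH_s=\mu H_s\,ds-dY_s+a(\varepsilon)\,dP_s.\tag{18}$$

Let $\ell_1=\lambda$ and $\ell_0=-\lambda\beta z/\alpha$, so that $(\ell_1-\ell_0)\bar a=\log z$. Consider

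$$\Lambda_s=\lambda Y_s-\ell_0a(\varepsilon)P_s+\ell_{J(s)}H_s.$$

By (17), $\Lambda_s\ge\lambda Y_s$. By (18), $d\Lambda_s=\ell_{J(s)}\mu H_s\,ds$ between the jumps of $J$.

Write $\xi=H_s/\bar a\in[0,1]$. Including the jumps of $J$, the drift of $e^{\Lambda_s}$ is $e^{\Lambda_s}$ times

$$
\begin{cases}
\alpha\big[z^{-\xi}-1-(z^{-1}-1)\xi\big]&\text{if }J(s)=1,\\
\beta\big[z^{\xi}-1-(z-1)\xi\big]&\text{if }J(s)=0.
\end{cases}
$$

Both brackets are convex in $\xi$ and vanish at $\xi=0$ and $\xi=1$, so they are nonpositive. Thus $e^{\Lambda_s}$ is a nonnegative supermartingale, and

$$\mathbb Ee^{\lambda Y}\le\mathbb Ee^{\Lambda_0}=e^{-\ell_0a(\varepsilon)}\big[\pi_1e^{\ell_1a(R)}+\pi_0e^{\ell_0a(R)}\big].\tag{19}$$

### 5.2. Proof of Theorem 3

The bracket in (19) is a convex function of $a(R)\in[0,\bar a]$ and equals $1$ at zero. At $\bar a$ it equals $z^{-\omega}(\pi_0+\pi_1z)$, where $\omega=\pi_1z/(\pi_0+\pi_1z)$. This value is at most $1$, because

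$$z^{-\omega}\le1-\omega+\frac\omega z=\frac1{\pi_0+\pi_1z}.$$

Hence $\log\mathbb Ee^{\lambda Y}\le\lambda\beta z/(\alpha\Psi(\mu))$.

By (14), $\Psi$ is increasing and concave with $\Psi(0)=0$. Since $\mu\ge\gamma\lambda\kappa/\log z$ and $\lambda\kappa/\log z\le1$, we have $\Psi(\mu)\ge\Phi\lambda\kappa/\log z$. Therefore

$$\log\mathbb Ee^{\lambda Y}\le\frac{\theta_+}\kappa z\log z,\qquad z=\frac1{1-\lambda\kappa}.\tag{20}$$

For $x\in O$, Theorem 1 gives $\mathbb E\,c(x,t)^k\le\mathbb EY^k$ for every $k$. Summing the exponential series proves (3). Markov's inequality and $\log z\le z-1$ then give (4).

As $\lambda\downarrow0$, the right side of (20) is $\lambda\theta_++\frac32\lambda^2\kappa\theta_++\mathcal O(\lambda^3)$. Since $\mathbb EY=\theta_+$, comparing the second-order terms gives $\operatorname{Var}Y\le3\kappa\theta_+$. Thus $\mathbb E\,c(x,t)^2\le\theta_+^2+3\kappa\theta_+$, and (5) follows from the lower bound in Theorem 2. ∎

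## 6. Examples

### 6.1. Spherically symmetric

The shell itself gives equality in Theorem 1 and in the upper bound of Theorem 2. Shells also show that the two exponential rates are optimal.

First, a larger shell of outer radius $R'>R$ satisfies our assumptions with the original $R$. As $R'\to\infty$, its large-time mean tends to $\theta_\infty=\pi_1/[\pi_0(\varepsilon^{-1}+\sqrt\gamma)]$. A direct calculation from (2) gives

$$\frac{\theta_+}{\theta_\infty}-1=\frac{\pi_0}2\Big(1+\frac1b\Big)(1-e^{-2d})\Big(\frac{\theta_+}{\theta_-}-1\Big).$$

For large $d$, no interval valid in all geometries can therefore have a relative width smaller than about $\pi_0/2$ times ours.

Second, in the setting of section 5, $J=1$ throughout $[0,T]$ with probability $\pi_1e^{-\alpha T}$. On this event, Itô's formula for the function (11) gives

$$Y\ge\mathbf E_R\hat L_T\ge\alpha\kappa T-\phi(\varepsilon).$$

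Hence $\mathbb P(Y\ge y)\ge\pi_1e^{-(y+\phi(\varepsilon))/\kappa}$ for $y\ge0$. With $y=z^3\theta_+$, the bound (4) is $e^{-(1+o(1))y/\kappa}$ as $y\to\infty$, so its rate cannot be improved.

### 6.2. Nonspherical varicosities

Theorem 2 shows that the mean around a spherical varicosity of fixed size becomes constant as all other boundaries recede. No other smooth shape has this property.

**Proposition 8.** *Let $V$ be a bounded smooth domain with connected exterior. Consider (1) with the single varicosity $V$, $D=1$, $U=B(0,R')$, and (F). The oscillation of the large-time mean over $E$ tends to zero as $R'\to\infty$ if and only if $V$ is a ball.*

*Proof.* For a ball, apply Theorem 2 with $R\to\infty$.

Conversely, let $v_j=\lim_{t\to\infty}\mathbb E[c\,1_{J=j}]$. By [6, 7] (see [10, section 4.1]), these functions satisfy

$$\Delta v_0=\beta v_0-\alpha v_1=-\Delta v_1,$$

with no flux on $\partial U$ and with $v_0=0$, $\partial_\nu v_1=\pi_1$ on $\partial V$. So the mean $u=v_0+v_1$ is harmonic, the function $h=v_1-\pi_1v_0/\pi_0$ solves $\Delta h=\gamma h$, and

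$$h=u,\qquad\partial_\nu u+\frac{\pi_0}{\pi_1}\partial_\nu h=1\qquad\text{on }\partial V.\tag{21}$$

Let $e_{R'}$ solve $\Delta e=\gamma e$, with $e=1$ on $\partial V$ and no flux on $\partial U$. Since $0\le e_{R'}\le1$, elliptic estimates and the maximum principle show that $e_{R'}$ converges locally, with derivatives, to the decaying exterior solution $e$.

Suppose that $u=k_{R'}+o(1)$ uniformly, for some constants $k_{R'}$. The maximum principle gives $h=k_{R'}e_{R'}+o(1)$ uniformly. By Green's identity with a compactly supported test function, the normal derivatives of both $o(1)$ terms tend to zero as distributions on $\partial V$. Thus (21) gives, for every smooth $\psi$,

$$\int_{\partial V}\psi=\frac{\pi_0}{\pi_1}k_{R'}\Big(\int_{\partial V}\psi\,\partial_\nu e+o(1)\Big)+o(1).$$

Taking $\psi=1$ shows that $k_{R'}$ has a finite positive limit. Varying $\psi$ then shows that $\partial_\nu e$ is constant.

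We now use the following case of Reichel's symmetry theorem [11, 12]; see also [13]. Suppose that $\Delta e=\gamma e$ and $0<e<1$ in the connected exterior of a bounded smooth domain, and that $e,\nabla e\to0$ at infinity. If $e=1$ and $\partial_\nu e$ is constant on the boundary, then the domain is a ball. Our function $e$ meets these hypotheses, so $V$ is a ball. ∎

## 7. Discussion

The proofs give a simple explanation of uniformity. The geometry outside the balls $B(x_n,R)$ can only delay a molecule between encounters with varicosities and choose which varicosity it meets next. If the neurons have forgotten their state by then, neither effect changes the mean. Theorem 1 shows that the shell, which has no delays, is also extremal when several molecules share the same random firing.

For an illustration, take the radius $0.3\,\mu\mathrm m$ and the spacing $7\,\mu\mathrm m$ quoted in [10]. Idealize the latter as a minimum spacing, so that $R=3.5\,\mu\mathrm m$. Suppose that the diffusivity is $300\,\mu\mathrm m^2/\mathrm s$, that $\alpha+\beta=200/\mathrm s$, and that $\pi_0\ge0.95$. Then (2) gives $\theta_+/\theta_-<1.007$. The large-time mean is thus determined to within $0.7\%$ at every point, for any number of varicosities and any admissible geometry.

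The assumptions remain idealized. The varicosities have a common radius, and obstacles must stay a distance $R$ from their centers. Condition (F) excludes firing patterns in which one neuron is a delayed copy of another. Additional uptake by glial cells lowers the concentration pathwise, so the upper bounds on moments and tails persist, but the lower bound on the mean need not. We do not claim that $\theta_-$ or the constant $3$ in (5) is optimal. We also do not know whether Theorem 1 extends from moments to all increasing convex functions of the concentration.
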